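# A Short Proof for the k-Median in a Directed Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vigneron, Gao, Golin, Italiano and Li showed that a k-median of an n-node tree directed towards its root can be found in O(Pk²) time and O(nk) space, where P is the path length of the tree. We give a short proof of their theorem. A placement in a subtree is read as a path in an acyclic graph, so that a single shortest-path recurrence yields both the optimal cost and the optimal set. As in the original, the root is one of the k chosen nodes, degrees and weights are arbitrary, and arithmetic has unit cost. An appendix, not needed for this proof, obtains O(Pk) time in the same space.

**Keywords:** Algorithms, Dynamic Programming, k-Median Problem, Shortest Paths, Trees.

## 1 Introduction

Let T be a tree with n weighted nodes, whose edges have lengths and point towards the root. We must choose k nodes, called *proxies*, one of which is the root. Each node is served by the first proxy on its way to the root, and pays its weight times the distance travelled. A choice that minimizes the total payment is a *k-median* of T. The problem models the placement of web caches.

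For undirected trees, Kariv and Hakimi [4] gave an O(n²k²) algorithm, and Tamir [6] lowered the time to O(n²k). Krishnan, Raz and Shavitt [5] treated the caching problem by dynamic programming. Chrobak, Larmore and Rytter [2] solved the directed problem in O(n log n) time for k = 2 and in O(n log² n) time for k = 3. For general k, Vigneron et al. [7] obtained O(Pk²) time and O(nk) space, where the *path length* P is the sum of the depths of the nodes. The point of their theorem is the space bound. The usual bottom-up program, sketched in their appendix, takes the same time but O(Pk) space.

The proof in [7] repeatedly searches for the highest numbered proxy in a part of the tree. It must then price the proxy-free region it has passed over, which leads to a three-way split of the tree and three auxiliary families of costs. Two recurrences establish correctness. A third recurrence and a telescoping sum over the leaves make the search fast enough.

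In this paper we prove the same theorem without that search. We read the nodes in postorder, and each move either pays for one node or passes over one whole subtree at its known optimal cost. This is a shortest-path problem in an acyclic graph. Correctness is one lemma, the running time is a count of arcs, the space is a count of vertices, and the proxies are read off shortest paths. The three-way split, the separate costs for proxy-free regions, the speed-up recurrence and the telescoping sum are no longer needed.

We keep from [7] the postorder numbering, the treatment of one subtree at a time, and the idea of recomputing tables to recover the solution. Running a dynamic program along a depth-first order, with moves that skip a subtree, is an idea from the tree knapsack algorithms of Johnson and Niemi [3] and of Cho and Shaw [1]. No result of these papers is assumed below.

## 2 Notations and Preliminaries

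Assume n ≥ 2 and 1 ≤ k ≤ n. We write $T_u$ for the set of nodes of the subtree rooted at u, and count a node among its own ancestors. Node v has weight w(v). For $v\in T_u$, the length of the path from v to u is d(v,u), so d(u,u) = 0. Weights and lengths may lie in any ordered ring, and may be negative. A ring element occupies one memory cell, and an arithmetic operation or comparison takes unit time.

A *t-placement* of $T_u$ is a set $V\subseteq T_u$ with $u\in V$ and $|V|=t$. Its cost is

$$\mathrm{cost}(T_u,V)=\sum_{v\in T_u} w(v)\,d(v,v'),$$

where v′ is the first node of V on the path from v to u. For $1\le t\le |T_u|$, let $\|T_u\|_t$ be the least cost of a t-placement of $T_u$. A k-median is an optimal k-placement of T.

A node of depth j lies in j + 1 subtrees, and P ≥ n − 1. Hence

$$\sum_{u}|T_u| = P+n = O(P). \tag{1}$$

### 2.1 Steps and Jumps

Number the nodes 1, …, n in postorder, and put $\ell_v=v-|T_v|$. Then $T_v$ is the integer interval $(\ell_v,v]$.

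For each node u we define a directed graph $G_u$. Its vertices are the pairs (i,t) with $\ell_u\le i<u$ and $1\le t\le k$, and its *source* is $(\ell_u,1)$. The first coordinate is a position in the postorder. The second counts the proxies used so far, including u. For each $v\in T_u-\{u\}$ and each t, the following arcs enter (v,t):

- a *step* from (v − 1, t), of length $w(v)\,d(v,u)$;
- for each s with $1\le s\le\min(t-1,|T_v|)$, a *jump* from $(\ell_v,\,t-s)$, of length $\|T_v\|_s$ and with label (v,s).

A step sends the request of v to u. A jump lets $T_v$ serve itself with s proxies. Every arc increases the first coordinate, so $G_u$ is acyclic.

For example, let node 6 have children 3 and 5, node 3 have children 1 and 2, and node 5 have child 4. The placement {2, 5, 6} corresponds to the following path of $G_6$, where double arrows are jumps:

$$(0,1)\to(1,1)\Rightarrow(2,2)\to(3,2)\Rightarrow(5,3).$$

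### 2.2 The Dynamic Programming Recurrence

**Lemma 2.1.** *Let u be a node and $1\le t\le\min(k,|T_u|)$. Then $\|T_u\|_t$ is the distance in $G_u$ from the source to (u − 1, t). Moreover, if a shortest such path has jumps labelled $(v_1,s_1),\dots,(v_h,s_h)$, and $V_i$ is any optimal $s_i$-placement of $T_{v_i}$, then the sets $\{u\},V_1,\dots,V_h$ are disjoint and their union is an optimal t-placement of $T_u$.*

**Proof:** Take any path from the source to (u − 1, t), with jumps labelled $(v_i,s_i)$. It cuts the interval $T_u-\{u\}$ into single nodes, one for each step, and subtrees $T_{v_i}$, one for each jump. Also $\sum s_i=t-1$. So u, together with an optimal $s_i$-placement of each $T_{v_i}$, forms a t-placement. Each $T_{v_i}$ has a proxy at its root, so it is served internally at cost $\|T_{v_i}\|_{s_i}$. A node outside these subtrees has no ancestor inside them, so it is served by u. Thus the cost of this placement equals the length of the path.

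Conversely, take any t-placement V. Let $v_1,\dots,v_h$ be the members of V − {u} that have no other ancestor in V − {u}. Their subtrees are disjoint intervals which together contain V − {u}, and all remaining nodes are served by u. Form the path that jumps over each $T_{v_i}$ with $s_i=|V\cap T_{v_i}|$ and steps through the remaining nodes of $T_u-\{u\}$. It ends at (u − 1, t). Its length is at most $\mathrm{cost}(T_u,V)$, because $\|T_{v_i}\|_{s_i}\le \mathrm{cost}(T_{v_i},V\cap T_{v_i})$ for each i.

The two minima are therefore equal, and the first construction turns a shortest path into an optimal placement. ∎

Let D(i,t) be the distance from the source of $G_u$ to (i,t). We have $D(\ell_u,1)=0$ and $D(\ell_u,t)=\infty$ for t > 1. For $\ell_u<v<u$, considering the last arc of a path gives

$$D(v,t)=\min\Big\{\,D(v-1,t)+w(v)\,d(v,u),\ \ \min_{1\le s\le\min(t-1,|T_v|)}\big(D(\ell_v,t-s)+\|T_v\|_s\big)\Big\}. \tag{2}$$

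## 3 The Algorithm

The algorithm has one subroutine, Sweep(u), which assumes that the values $\|T_v\|_s$, s ≤ k, are known for the proper descendants v of u. It first computes d(v,u) for all $v\in T_u$, going down from u. It then fills in D by (2), in order of increasing v, and records with each finite entry an arc attaining the minimum.

The table has $k|T_u|$ entries, each a minimum of at most k terms. So Sweep(u) takes $O(k^2|T_u|)$ time. The graph itself is never stored, and all calls reuse one work area of size O(nk).

The first phase computes the optimal costs.

> L1: For u = 1 to n do
>
> L2: &emsp; Sweep(u).
>
> L3: &emsp; Store $\|T_u\|_t = D(u-1,t)$ for $1\le t\le\min(k,|T_u|)$.

**Theorem 3.1.** *The first phase computes $\|T_u\|_t$ for all u and all $1\le t\le\min(k,|T_u|)$ in O(Pk²) time and O(nk) space.*

**Proof:** The proper descendants of u precede it in postorder, so Sweep(u) has the values it needs. Line L3 is correct by Lemma 2.1. The total time is $O(k^2\sum_u|T_u|)=O(Pk^2)$ by (1). Besides the tree and the work area, at most nk values are stored. ∎

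The second phase is the call Proxies(n,k) of the following procedure.

> Proxies(u,t)
>
> L1: Output u and run Sweep(u).
>
> L2: Follow the recorded arcs from (u − 1, t) back to the source, and list the labels of the jumps.
>
> L3: For each (v,s) in the list, call Proxies(v,s).

**Theorem 3.2.** *The two phases together find a k-median of T in O(Pk²) time and O(nk) space.*

**Proof:** By Lemma 2.1 and induction on $|T_u|$, Proxies(u,t) outputs an optimal t-placement of $T_u$, each node once. So the second phase makes exactly k calls, at distinct nodes, and takes O(Pk²) time by (1). After line L2 a call no longer needs the work area. Each list entry gives rise to one call, so the lists and the recursion stack take O(k) space in all. Theorem 3.1 accounts for the first phase. ∎

We remark that the additivity of d along paths was used only to compute d(v,u). The proof is unchanged if d is any function of pairs that can be evaluated in constant time. If d(u,u) ≠ 0, one simply adds w(u)d(u,u) to the distance in Lemma 2.1 and to the values stored for u.

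## References

[1] G. Cho and D. X. Shaw. A depth-first dynamic programming algorithm for the tree knapsack problem. *INFORMS Journal on Computing* 9 (1997), 431–438.

[2] M. Chrobak, L. L. Larmore and W. Rytter. The k-median problem for directed trees. In *Mathematical Foundations of Computer Science (MFCS 2001)*, LNCS 2136, Springer, 2001.

[3] D. S. Johnson and K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research* 8 (1983), 1–14.

[4] O. Kariv and S. L. Hakimi. An algorithmic approach to network location problems. II: The p-medians. *SIAM Journal on Applied Mathematics* 37 (1979), 539–560.

[5] P. Krishnan, D. Raz and Y. Shavitt. The cache location problem. *IEEE/ACM Transactions on Networking* 8 (2000), 568–582.

[6] A. Tamir. An O(pn²) algorithm for the p-median and related problems on tree graphs. *Operations Research Letters* 19 (1996), 59–64.

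[7] A. Vigneron, L. Gao, M. J. Golin, G. F. Italiano and B. Li. An algorithm for finding a k-median in a directed tree. *Information Processing Letters* 74 (2000), 81–88.

## Appendix: Another Sweep

Here we show that a different subroutine gives O(Pk) time and O(nk) space, under the assumptions of Section 2. It uses the bottom-up recurrences adapted from [4] in the appendix of [7], where the reduction of their O(Pk) space was left unresolved. It suffices to make the serving ancestor u the outer loop, since only the values $\|T_u\|_t$ are needed afterwards. Saving a factor of k by cutting tables off at the subtree sizes is Tamir's idea [6], and the charging argument below is folklore.

Fix u, and write $T_v^-=T_v-\{v\}$. Let $X\subseteq T_u^-$ be a union of whole subtrees. For $0\le t\le\min(k,|X|)$, let F(X,t) be the least total payment of the nodes of X when the proxies are u and t nodes of X. Thus F(∅,0) = 0. For disjoint such sets X and Y, and for $v\in T_u^-$, we have

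$$F(X\cup Y,t)=\min_{a+b=t}\{F(X,a)+F(Y,b)\}, \tag{3}$$

$$F(T_v,t)=\min\{\|T_v\|_t,\ \ w(v)\,d(v,u)+F(T_v^-,t)\}, \tag{4}$$

$$\|T_u\|_t=F(T_u^-,t-1), \tag{5}$$

where undefined terms are left out of the minima. Equation (3) holds because no node of X or Y has an ancestor in the other set. Equation (4) distinguishes whether or not v is a proxy. Equation (5) restates the definition of $\|T_u\|_t$.

The new Sweep(u) visits the nodes $v\in T_u$ in postorder. At v it computes $F(T_v^-,\cdot)$ by merging the subtrees of the children from left to right with (3). It then applies (4), or (5) if v = u. This creates $O(|T_u|)$ tables of O(k) entries, and we record the minimizing choice for each entry.

To replace line L2 of Proxies, follow these choices down from (5). Whenever the first term of (4) was chosen, list its node and number of proxies, and go no deeper there. In $O(|T_u|)$ time this gives disjoint subtrees whose optimal placements, together with u, form an optimal t-placement of $T_u$.

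It remains to bound the merges, as all other work is $O(k|T_u|)$. A merge joins two adjacent nonempty intervals X and Y of the postorder, in time $O(\min(k,|X|)\cdot\min(k,|Y|))$. Charge this to the pairs (x,y) with x among the last $\min(k,|X|)$ nodes of X and y among the first $\min(k,|Y|)$ nodes of Y. Every such pair has 0 < y − x < 2k, so fewer than $2k|T_u|$ pairs can be charged. Each is charged at most once, namely at the lowest common ancestor of x and y, when the child subtree containing y is merged in.

Hence the new Sweep(u) takes $O(k|T_u|)$ time and space. By (1), the two phases of Section 3 now find a k-median in O(Pk) time and O(nk) space.
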